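\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\allowdisplaybreaks

\begin{document}

\title{Reliability and Version Age in Two-Source\\ Gossiping from a Single Backward Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fully connected Poisson gossip network in which $n$ nodes follow a changing event through one reliable and one unreliable source. Kaswan and Ulukus used stochastic hybrid systems (SHS) to obtain recursions for the long-term expected fraction of nodes with unreliable packets and for the long-term expected version age. They treated nodes that give up one version of freshness for reliability, and nodes that put freshness first. We give a short elementary proof of all these recursions, for positive rates and any fixed initial state. Reading the transmissions backward in time produces two counts that do not depend on the protocol and that determine the reliability and the age of a node. Conditioning on the first step of this reading then gives the recursions for both protocols at once. The proof needs no SHS theory and shows that the long-term limits exist. It also shows that preferring reliability raises the expected version age by exactly as much as it lowers the expected unreliable fraction.
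\end{abstract}

\section{Introduction}\label{sec:intro}

We study the system of Kaswan and Ulukus \cite{KU23}, in which an event (E) keeps moving to new versions and $n$ nodes try to stay informed about it. The nodes hear from a \emph{reliable} source (R) and an \emph{unreliable} source (U), for instance a calibrated sensor and a cheap one, and they pass their packets on to each other by gossiping.

Each node stores one packet, and two of its features matter. The version age $X_i(t)$ is the number of versions by which the packet at node $i$ trails the event at time $t$. The reliability status $S_i(t)$ is $0$ if the packet originated at R and $1$ if it originated at U. A node that receives a packet compares it with the stored one, using an integer tolerance $G\geq 0$:
\begin{itemize}
\item Of two packets with the same status, it keeps the fresher.
\item Of a reliable packet of age $x$ and an unreliable packet of age $y$, it keeps the reliable one if and only if $x\leq y+G$.
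\end{itemize}
The main result of \cite{KU23} is a system of five recursions that determines the long-term unreliable fraction and version age for $G=1$. Three more recursions cover $G=0$, where freshness has priority.

The closest earlier works are \cite{KU23,KU23G,Yates21,MM24,MU25}. \cite{Yates21} obtains the version age recursion for a single source from the stochastic hybrid system (SHS) framework \cite{Hespanha}. \cite{KU23} carries this method over to two sources. It works out a test function and a transition map for each of its eight recursions, and takes the convergence of the expectations as given. \cite{KU23G} treats general $G$ in the same way. \cite{MM24} reverses time to identify the age of a node with a first passage time, and \cite{MU25} combines this identity with first-step conditioning to reprove the single-source age recursions without SHS. Backward arguments also appear in \cite{MSU25} for packets that degrade in transit and in \cite{SU26} for non-Poisson rings. We take time reversal from \cite{MM24} and first-step conditioning from \cite{MU25}, and the growing set of nodes used below is the classical dual process of a graphical representation \cite{Harris78}. In \cite{MM24,MU25,MSU25,SU26} the freshest packet always wins, so the past matters only as far back as the first source transmission encountered.

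In this paper, we continue past that point, to the first \emph{reliable} transmission. Let $L$ and $M$ count the event updates in these two stretches of the past. We show that, once the initial state is forgotten, a node has status $\ind{M>G}$ and age $L+M\ind{M\leq G}$. The protocol enters only through this formula. All that remains is to write one first-step equation for each of $L$, $M$ and $L+M$. The SHS theorem, the transition maps, the convergence assumption and the separate derivation for $G=0$ are all unnecessary.

We first prove the formula, and then read off the recursions for $G=1$ and for $G=0$. The recursions themselves are due to \cite{KU23}. We finally compare the two protocols, which gives an exact form of their trade-off, and evaluate a small example.

\section{System Model and Backward Characterization}\label{sec:model}

Let $n\geq 2$ and $\lambda_E,\lambda_R,\lambda_U,\lambda>0$. The event is updated at rate $\lambda_E$. Sources R and U send the current version to each node at rates $\lambda_R/n$ and $\lambda_U/n$. Each node sends its packet to each other node at rate $\lambda/(n-1)$. These \emph{transitions} occur as independent Poisson processes. At time $0$ the nodes have arbitrary fixed statuses and finite nonnegative ages. A set of $k$ nodes hears from R, from U and from the other nodes at the respective rates
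\begin{align}
r_k=\frac{k\lambda_R}{n},\quad u_k=\frac{k\lambda_U}{n},\quad g_k=\frac{k(n-k)\lambda}{n-1}.
\end{align}
Since $g_n=0$, terms with index $n+1$ are absent from all equations below. The quantities of interest are
\begin{align}
F=\lim_{t\to\infty}\frac1n\sum_{i=1}^n\E[S_i(t)],\qquad x_i=\lim_{t\to\infty}\E[X_i(t)].
\end{align}

Give a packet with version number $v$ and status $s$ the score $v-(G+\frac12)s$. The score does not change with time and determines $(v,s)$. The rules of Section~\ref{sec:intro} say exactly that a node keeps the packet with the higher score, which we call the \emph{better} packet. The set variables of \cite{KU23} can now be described as follows. For a nonempty set $A$ of nodes, $S_A$ and $X_A$ are the status and age of the best packet in $A$. Next, $S_{A\cup\{U\}}$ is the status of the best packet when an unreliable packet of age $0$ is added. Finally, $X_{R(A)}$ is the least age of a reliable packet in $A$, or $\infty$ if there is none.

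Fix a time $t$ and a set $A$ of $k$ nodes, and extend the Poisson processes to negative times. We \emph{scan} the transitions backward from $t$, keeping a set $B$ of nodes, initially $A$, and writing a word. There are four actions:
\begin{itemize}
\item If the event is updated, write $\mathsf{E}$.
\item If U sends to a node of $B$, write $\mathsf{U}$.
\item If R sends to a node of $B$, write $\mathsf{R}$ and stop.
\item If a node $i\notin B$ sends to a node of $B$, add $i$ to $B$.
\end{itemize}
All other transitions are skipped. Let $L$ and $M$ be the numbers of letters $\mathsf{E}$ before and after the first source letter ($\mathsf{U}$ or $\mathsf{R}$), and put $N=L+M$. For example, $\mathsf{EUEUER}$ has $L=1$ and $M=2$, while $\mathsf{EER}$ has $L=2$ and $M=0$. The scan does not involve $G$.

Let $t-T$ be the time at which the scan stops. As $B\supseteq A$, the scan cannot pass the most recent transmission from R to $A$. Hence $T$ is finite almost surely and $\E[N]\leq\lambda_E/r_k$. The joint law of $(L,M,T)$ does not depend on $t$.

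\begin{lemma}\label{lem:scan}
If $T<t$, then at time $t$, for $0\leq m\leq G$,
\begin{align}
S_A&=\ind{M>G}, & X_A&=L+M\ind{M\leq G},\label{eq:main}\\
S_{A\cup\{U\}}&=\ind{N>G}, & \ind{X_{R(A)}=m}&=\ind{N=m}.\label{eq:aux}
\end{align}
In each identity, the expectation of the left side converges, as $t\to\infty$, to the expectation of the right side.
\end{lemma}

\begin{IEEEproof}
We claim that, throughout the scan, the best packet of $A$ at time $t$ is the best among the packets of the source letters written so far and the packets that $B$ holds at the time reached. This is true at the start. Step backward over one transition. The packets in $B$ are unchanged unless it is a transmission to some $j\in B$. In that case, the later packet of $j$ is the better of its earlier packet and the sender's packet. The scan retains both, since the sender is either a source, whose letter is written, or a node, which lies in $B$ after the step. This proves the claim.

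The packet of the final letter $\mathsf{R}$ is reliable and was current when sent, so nothing that $B$ held at that time is better. Its age at time $t$ is $N$. If the word has no $\mathsf{U}$, this packet is the best one and $M=0$. Otherwise, its only rival is the packet of the first $\mathsf{U}$, which is the freshest unreliable packet written and has age $L$ at time $t$. The reliable packet wins exactly when $N\leq L+G$, that is, when $M\leq G$. This proves (\ref{eq:main}).

A reliable packet of age $m\leq G$ beats every unreliable packet. So $X_{R(A)}=m$ is equivalent to $(S_A,X_A)=(0,m)$, and by (\ref{eq:main}) to $N=m$. Also, $S_{A\cup\{U\}}=0$ exactly when $X_{R(A)}\leq G$. This proves (\ref{eq:aux}).

If $T\geq t$, then $N$ counts every event update in $(0,t]$, so both sides of each identity lie between $0$ and $C+N$, where $C=1+\max_iX_i(0)$. Their expectations therefore differ by at most $\E[(C+N)\ind{T\geq t}]$, which tends to $0$ by dominated convergence.
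\end{IEEEproof}

\section{Reliability and Version Age Analysis}\label{sec:analysis}

Read backward from $t$, the types of the successive transitions are independent, with probabilities proportional to their rates. Thus, whatever has been read so far, when $|B|=k$ the four actions have odds $\lambda_E:u_k:r_k:g_k$. Unless the scan stops, it then continues as a new scan from the current $B$. In particular, the law of the word depends on $A$ only through $k=|A|$, and we denote it by $\PP_k$, with expectation $\E_k$. Let $I$ be a set of nonnegative integers.

The letters $\mathsf{U}$ do not affect $N$, so we condition on the first action other than $\mathsf{U}$. An $\mathsf{E}$ adds one to $N$ and an $\mathsf{R}$ gives $N=0$. Hence
\begin{align}\label{eq:N}
(\lambda_E+r_k+g_k)\PP_k(N\in I)={}&\lambda_E\PP_k(N+1\in I)+r_k\ind{0\in I}\nonumber\\
&+g_k\PP_{k+1}(N\in I).
\end{align}

The leading letters $\mathsf{E}$ do not affect $M$, so we condition on the first action other than $\mathsf{E}$. An $\mathsf{R}$ gives $M=0$, and after a $\mathsf{U}$ the count $M$ is the count $N$ of the rest of the word. Hence, if $0\notin I$,
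\begin{align}\label{eq:M}
(u_k+r_k+g_k)\PP_k(M\in I)={}&u_k\PP_k(N\in I)\nonumber\\
&+g_k\PP_{k+1}(M\in I).
\end{align}

For $L$ we condition on the very first action. An $\mathsf{E}$ adds one to $L$ and a source letter gives $L=0$. Cancelling the finite term $\lambda_E\E_k[L]$ from both sides leaves
\begin{align}\label{eq:L}
(u_k+r_k+g_k)\E_k[L]=\lambda_E+g_k\E_{k+1}[L].
\end{align}

These equations contain the main result of Kaswan and Ulukus \cite[Eqs.~(13)--(15), (21)--(23)]{KU23}.

\begin{theorem}\label{thm:one}
In the model of Section~\ref{sec:model}, let $G=1$ and $|A|=k$, where $1\leq k\leq n$. As $t\to\infty$, the expectations of $S_A$, $S_{A\cup\{U\}}$, $\ind{X_{R(A)}=0}$, $\ind{X_{R(A)}=1}$ and $X_A$ converge to limits $a_k$, $b_k$, $c_k$, $d_k$ and $e_k$, respectively, which satisfy
\begin{align}
a_k&=\frac{u_kb_k+g_ka_{k+1}}{u_k+r_k+g_k},\label{eq:a}\\
b_k&=\frac{\lambda_E(1-c_k)+g_kb_{k+1}}{\lambda_E+r_k+g_k},\label{eq:b}\\
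c_k&=\frac{r_k+g_kc_{k+1}}{\lambda_E+r_k+g_k},\label{eq:c}\\
d_k&=\frac{\lambda_Ec_k+g_kd_{k+1}}{\lambda_E+r_k+g_k},\label{eq:d}\\
e_k&=\frac{\lambda_E+u_kd_k+g_ke_{k+1}}{u_k+r_k+g_k}.\label{eq:e}
\end{align}
In particular, $F=a_1$ and $x_i=e_1$ for every node $i$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:scan}, the limits exist and are
\begin{gather*}
b_k=\PP_k(N\geq2),\quad c_k=\PP_k(N=0),\quad d_k=\PP_k(N=1),\\
a_k=\PP_k(M\geq2),\qquad e_k=\E_k[L]+\PP_k(M=1).
\end{gather*}
Equations (\ref{eq:b}), (\ref{eq:c}), (\ref{eq:d}) are (\ref{eq:N}) with $I=\{2,3,\ldots\}$, $\{0\}$, $\{1\}$. Equation (\ref{eq:a}) is (\ref{eq:M}) with $I=\{2,3,\ldots\}$. Adding (\ref{eq:L}) to (\ref{eq:M}) with $I=\{1\}$ gives (\ref{eq:e}).
\end{IEEEproof}

The recursions are solved from $k=n$ down to $k=1$, first for $c_k$, then for $b_k$ and $d_k$, and last for $a_k$ and $e_k$. The same downward induction gives the limiting regimes noted in \cite{KU23}, in which one rate grows while $n$ and the other rates stay fixed. If $\lambda_R\to\infty$, then $F\to0$ and $x_1\to0$. If $\lambda_U\to\infty$, then $F\to b_1$ and $x_1\to d_1$, both of which lie in $(0,1)$ and do not involve $\lambda_U$. If $\lambda\to\infty$, then each term tends to the corresponding term with $k=n$, so
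\begin{align}\label{eq:fast}
F\to a_n=\frac{\lambda_U}{\lambda_U+\lambda_R}\left(\frac{\lambda_E}{\lambda_E+\lambda_R}\right)^2.
\end{align}
The scan explains the three factors: it must meet a $\mathsf{U}$, then an $\mathsf{E}$, then another $\mathsf{E}$, each before an $\mathsf{R}$.

\section{Higher Preference for Fresh Information}\label{sec:fresh}

Since the scan does not involve $G$, the recursions for nodes that put freshness first \cite[Eqs.~(26), (27), (29)]{KU23} need no new derivation.

\begin{theorem}\label{thm:zero}
In the model of Section~\ref{sec:model}, let $G=0$ and $|A|=k$, where $1\leq k\leq n$. As $t\to\infty$, the expectations of $S_A$, $S_{A\cup\{U\}}$ and $X_A$ converge to limits $\bar a_k$, $\bar b_k$ and $\bar e_k$, respectively, which satisfy
\begin{align}
\bar a_k&=\frac{u_k\bar b_k+g_k\bar a_{k+1}}{u_k+r_k+g_k},\\
\bar b_k&=\frac{\lambda_E+g_k\bar b_{k+1}}{\lambda_E+r_k+g_k},\\
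\bar e_k&=\frac{\lambda_E+g_k\bar e_{k+1}}{u_k+r_k+g_k}.
\end{align}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:scan} gives $\bar a_k=\PP_k(M\geq1)$, $\bar b_k=\PP_k(N\geq1)$ and $\bar e_k=\E_k[L]$. The recursions are (\ref{eq:M}) and (\ref{eq:N}) with $I=\{1,2,\ldots\}$, and (\ref{eq:L}).
\end{IEEEproof}

Comparing the expressions in the two proofs, we get $\bar b_k-b_k=d_k$ and
\begin{align}\label{eq:trade}
e_k-\bar e_k=\bar a_k-a_k=\PP_k(M=1)>0,
\end{align}
where positivity comes from the word $\mathsf{UER}$. Thus $F+x_1$ is the same under both protocols. The arXiv text of \cite[Sec.~IV]{KU23} prints the inequalities between barred and unbarred quantities the other way around. The direction in (\ref{eq:trade}) is the one its recursions imply, and it agrees with \cite[Lemmas~1 and~2]{KU23G}. If $\lambda_E\to\infty$ with the other parameters fixed, then (\ref{eq:c}), (\ref{eq:d}) and (\ref{eq:M}) show in turn that $c_k$, $d_k$ and $\PP_k(M=1)$ tend to $0$. Hence $e_k-\bar e_k\to0$, as observed in \cite{KU23}.

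The comparison extends to every tolerance. Writing $F^{(G)}$ and $x_1^{(G)}$ for the two long-term quantities, Lemma~\ref{lem:scan} gives, for $G\geq1$,
\begin{align}
x_1^{(G)}-x_1^{(G-1)}&=G\big(F^{(G-1)}-F^{(G)}\big)\nonumber\\
&=G\,\PP_1(M=G)>0.
\end{align}
So the version age increases with $G$, while $F^{(G)}=\PP_1(M>G)$ decreases to $0$. These are the monotonicity results that \cite{KU23G} obtains through double inductions on its recursions.

\section{Numerical Results}\label{sec:num}

As an illustration that can be checked by hand, we evaluate the recursions for $n=2$ at the rates used in \cite{KU23}, namely $\lambda_E=2$, $\lambda_U=5$, $\lambda_R=1$ and $\lambda=0.1$. Simulations of larger networks can be found in that paper. Here $c_2=1/3$, $d_2=2/9$, $c_1=8/39$, $d_1=253/1521$ and $b_k=1-c_k-d_k$. To four decimals, the remaining values are as follows.
\begin{center}
\begin{tabular}{c|cccc|c}
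$k$ & $a_k$ & $\bar a_k$ & $e_k$ & $\bar e_k$ & $\PP_k(M=1)$\\ \hline
$2$ & $0.3704$ & $0.5556$ & $0.5185$ & $0.3333$ & $0.1852$\\
$1$ & $0.5188$ & $0.6589$ & $0.7960$ & $0.6559$ & $0.1401$
\end{tabular}
\end{center}
Moving from $G=0$ to $G=1$ lowers $F$ by $0.1401$ and raises $x_1$ by the same amount, as (\ref{eq:trade}) requires. The entry $a_2=10/27$ is the fast-gossip limit (\ref{eq:fast}), and it matches the value $0.37$ reported in \cite{KU23}.

\end{document}
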